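\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\textsf{Err}}
\newcommand{\SC}{\textsf{SC}}
\newcommand{\PoS}{\textsf{PoS}}

\title{Data Sharing with Unverifiable Privacy Choices:\\
A Sharp Threshold at One Third of the Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local differential privacy lets a member of a data cooperative protect her data without trusting anyone. It also lets her submit something unrelated to her data without being noticed. We determine when a cooperative can survive this. Each player holds one sample of variance at most $\sigma^2$, wants to estimate the mean, and bears a cost $p\epsilon$, where $\epsilon$ is the privacy level of whatever reporting rule she secretly uses. There is no money and no verification, and the mechanism may be arbitrarily interactive. If $p\ge\sigma^2/3$, sharing is strictly dominated in every mechanism, however large the population. If $p<\sigma^2/3$ and the range of possible means is wide enough compared with $\sigma$, some mechanism has a Nash equilibrium whose social cost is within a constant factor of what a designer could achieve by compulsion. With one message per player, the threshold is $\sigma^2/4$. The main tool is an exact property of interactive differential privacy: every $\epsilon$-private rule can be imitated by a single data-independent rule up to total variation distance $(\sinh\epsilon-\epsilon)/(\cosh\epsilon-1)$, and this bound is tight for every $\epsilon$.
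\end{abstract}

\section{Introduction}\label{sec:intro}

Hospitals, lenders and individuals often hold too little data to learn much on their own. A data cooperative offers them a trade: give up some privacy, and receive a better estimate in return. Local differential privacy suits this trade, because every member randomizes her own data and nobody has to be trusted with the original.

Bassily, Donahue, Sen, Zhao and Ziani~\cite{BDSZZ} recently asked whether such cooperatives can form when members choose their own privacy levels. They found that selfish members add far too much noise, and that efficiency returns if a designer fixes one privacy level for everybody. In all their mechanisms, a member applies Laplace noise to her \emph{true} data point. But a member who controls her randomizer also controls its input. If she feeds it a made-up value, she loses no privacy and still receives the estimate. A cryptographic proof that the noise was drawn correctly does not prevent this.

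This leads to a more basic set of questions. Can any mechanism sustain data sharing when privacy choices are hidden? Does a large population help? Does a longer conversation with each member help? And when sharing can be sustained, how much efficiency is lost?

We answer these questions for mean estimation, over all interactive mechanisms. The answers depend on how a player's cost per unit of $\epsilon$, which we call her \emph{price}, compares with the error $\sigma^2$ that she suffers alone. \emph{At a price of $\sigma^2/3$ or more she never shares. Below that price, sharing can be sustained at the optimal rate.}

\medskip\noindent\textbf{Summary of contributions.}
\begin{itemize}
\item In Section~\ref{sec:model}, we keep the costs of~\cite{BDSZZ}, including the factor $|S|^\alpha$ by which privacy costs scale with the coalition $S$. We let players use arbitrary hidden reporting rules, and we let the designer use any interactive mechanism.
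\item In Section~\ref{sec:central}, we show that a designer who can compel $n$ players achieves social cost $\Theta(n^{(1+\alpha)/2})$.
\item In Section~\ref{sec:imitate}, we find exactly how well an interactive $\epsilon$-private rule can be imitated without data. The worst-case distance is
\begin{equation}\label{eq:psi}
\psi(\epsilon)=\frac{\sinh\epsilon-\epsilon}{\cosh\epsilon-1}=\frac{\epsilon}{3}-O(\epsilon^3).
\end{equation}
This is the technical core of the paper, and it involves no incentives.
\item In Section~\ref{sec:above}, we deduce that sharing is strictly dominated at any price of at least $\sigma^2/3$. The argument extends to every learning task.
\item In Section~\ref{sec:below}, we give a mechanism that sustains sharing at any lower price, provided that the range of possible means is wide enough. It needs only an upper bound on the prices. With one message per player, both results hold with $\sigma^2/4$ in place of $\sigma^2/3$. Between these values, sharing is possible only through interaction.
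\item In Section~\ref{sec:pos}, we determine the price of stability over all mechanisms. It is $\Theta(1)$ for $\alpha<0$ and $\Theta(n^{(1-\alpha)/2})$ for $\alpha>0$. At $\alpha=0$, it jumps from $\Theta(1)$ to $\Theta(\sqrt n)$ as prices reach $\sigma^2/3$.
\end{itemize}

\subsection{Related work}

\paragraph{Data sharing without money.} Besides~\cite{BDSZZ}, several papers reward participants with accuracy or with data~\cite{CEGPZ,KGJ,HPY}, assuming that contributions are genuine. Chen, Zhu and Kandasamy~\cite{CZK} and Clinton et al.~\cite{CCZK} allow fabrication. They compare each submission with the others and degrade the reply to an agent who disagrees. We borrow this idea, and also their use of worst-case error. Their agents pay to collect samples and have no privacy concerns. Here a player has one sample, and the evidence that would show her to be honest is exactly what she wants to withhold.

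\paragraph{Unverifiable data under privacy constraints.} Linear privacy costs go back to Ghosh and Roth~\cite{GR}. Ghosh, Ligett, Roth and Schoenebeck~\cite{GLRS} use peer prediction~\cite{MRZ} to buy unverifiable bits through a trusted analyst. The closest model of player behavior is that of Wang, Ying and Zhang~\cite{WYZ}. Each of their players secretly chooses a local randomizer for one bit and bears a cost that depends on its privacy level. They find, asymptotically, the least payment that induces a given level. Both papers have binary data, a single report, and monetary rewards that can be scaled up as needed. Our only reward is information. Its value is bounded, and even withholding it can tell the player something.

\paragraph{Interactive privacy and martingale inequalities.} We use the fully interactive local model studied by Joseph, Mao, Neel and Roth~\cite{JMNR}. Kairouz, Oh and Viswanath~\cite{KOV} show that non-interactive randomized response is optimal when each party holds one bit; our gain from interaction uses large data domains. The proof of the imitation bound follows Burkholder's method of special functions~\cite{Bur}, and our function is built from expressions of Az\'ema--Yor type~\cite{AY}. Stopping a walk when its range reaches a given level is classical~\cite{Imh}, and sharp inequalities for the range of a martingale appear in~\cite{DGM}. In our problem the range is taken over possible inputs, and the underlying probability measure has to be constructed.

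\paragraph{Novelty of this work.} To our knowledge, the imitation bound~\eqref{eq:psi}, the protocol that attains it, and the resulting threshold for data sharing are new.

\section{Differential Privacy Preliminaries}\label{sec:prelim}

\paragraph{Reporting rules.} A player's conversation is described by a finite rooted tree whose edges are messages. Its nodes are \emph{histories} and its leaves are \emph{transcripts}. At each internal node, either the player or her environment speaks. Her data $x$ lies in a countable set $\mathcal X$.

A \emph{reporting rule} $A$ specifies, for each $x$, a distribution over messages at each of her nodes. Let $A_x(h)$ be the product of the probabilities of her own messages along the history $h$. Then $A_x(\emptyset)=1$, and
\begin{equation}\label{eq:flow}
\sum_m A_x(hm)=A_x(h)\ \text{ at her nodes},\qquad A_x(hm)=A_x(h)\ \text{ at the other nodes}.
\end{equation}
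Conversely, any nonnegative numbers with these properties define a rule. In particular, a mixture of rules is a rule, so rules that keep private coins across rounds are covered.

\begin{definition}[Privacy level]
The \emph{level} $\epsilon(A)$ is the least $\epsilon\ge0$ such that $A_x(h)\le e^\epsilon A_y(h)$ for all $x,y,h$, and it is $\infty$ if there is no such $\epsilon$. A rule of level $0$ is \emph{blind}: its messages do not depend on the data.
\end{definition}

This is pure local differential privacy for the whole conversation.

\paragraph{Environments.} An environment specifies a distribution over messages at each of the other nodes. If $W(h)$ is the product of its probabilities along $h$, then a transcript $h$ has probability $A_x(h)W(h)$.

\section{Model}\label{sec:model}

\paragraph{Players.} Fix $\sigma\in(0,1/2]$ and a known closed interval $I\supseteq[0,1]$, possibly all of $\mathbb R$. Let $\mathcal P$ be the class of distributions on $\mathcal X=I\cap\mathbb Q$ with variance at most $\sigma^2$ and support of diameter at most $1$. Each of $n$ players holds an independent sample $x_i$ from an unknown $\D\in\mathcal P$ and wants to estimate its mean $\mu$. Player $i$ has a privacy cost parameter $c_i\in[c_{\min},c_{\max}]$, where $c_{\min}>0$.

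The choice $I=[0,1]$ gives the data range of~\cite{BDSZZ}. The choice $I=\mathbb R$ describes data of the same spread whose location is unknown. We take the data to be rational only to avoid questions of measurability.

\paragraph{Mechanisms and strategies.} A \emph{mechanism} consists of a coalition $S\subseteq[n]$, a tree for each member, and a mediator. The mediator holds no data. It decides whom to address and what to say, possibly at random, based on all messages so far. Each member sees only her own conversation.

A \emph{strategy} of member $i$ is a reporting rule $A^i$ together with an estimate $\hat\mu_i(x_i,h_i)$ for each data point and transcript. Since $|x_i-\mu|\le1$, we require $\hat\mu_i\in[x_i-1,x_i+1]$ without loss. Nobody observes her strategy. We write $\epsilon_i=\epsilon(A^i)$, and we say that she \emph{shares} if $\epsilon_i>0$. Given the data, the transcripts $\vec h$ have probability
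\begin{equation}\label{eq:product}
V(\vec h)\prod_{j\in S}A^j_{x_j}(h_j),
\end{equation}
where $V$ collects the mediator's probabilities. Thus $\D$, the mediator and the other members' rules together form an environment for $i$, which does not depend on $x_i$ or $A^i$.

\paragraph{Player burden.} As in~\cite{BDSZZ}, privacy costs scale with $|S|^\alpha$ for some $\alpha\in[-1,1]$. The case $\alpha=0$ is the standard local model. We call $p_i=c_i|S|^\alpha$ the \emph{price} of member $i$, and we write $\Err_i(\D)=\E(\hat\mu_i-\mu)^2$.

\begin{definition}[Burden and social cost]
A member's burden is
\[
B_i=\sup_{\D\in\mathcal P}\Err_i(\D)+p_i\epsilon_i .
\]
A player outside $S$ uses $x_i$ as her estimate and has burden $\sigma^2$. The social cost is $\SC=\sum_{i\in[n]}B_i$.
\end{definition}

\paragraph{Stability.} A strategy profile is a \emph{Nash equilibrium} if no member can lower her burden by changing her strategy. She can always report blindly and use $x_i$, so no member of an equilibrium prefers to leave. Let $\SC^*$ be the infimum of the social cost over all mechanisms and all profiles. The \emph{price of stability} $\PoS$ is the infimum over all mechanisms and their equilibria, divided by $\SC^*$. Asymptotic notation refers to $n\to\infty$ with $\sigma,\alpha,c_{\min},c_{\max}$ fixed.

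\paragraph{A simple illustration.} Hidden choices defeat plain averaging at any positive price.

\begin{example}
Suppose that members are asked to report $x_j+\mathrm{Lap}(1/\epsilon_j)$ and are sent the average, as in~\cite{BDSZZ}. Member $i$ adds her noise to a made-up value instead. She then removes her report from the average and inserts her true $x_i$. Her error is
\[
\frac{\sigma^2}{|S|}+\frac{2}{|S|^2}\sum_{j\in S\setminus\{i\}}\frac1{\epsilon_j^2}.
\]
This is smaller than the error of the honest average, and she pays no privacy cost. It makes no difference whether she or the designer chose $\epsilon_i$.
\end{example}

\section{What Can Be Achieved by Compulsion?}\label{sec:central}

We first set incentives aside and find the baseline $\SC^*$. The two lemmas in this section use standard techniques, and both are needed again later. Proofs are in Appendix~\ref{app:central}.

\begin{lemma}\label{lem:floor}
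For any mechanism and any profile, let $Q=\sum_{j\in S}\min\{\epsilon_j,1\}$. Every member $i$ has
\[
\sup_{\D\in\mathcal P}\Err_i(\D)\ge\frac{\sigma^2}{4(Q+11)}.
\]
\end{lemma}

The matching protocol is a \emph{survey} based on randomized response. It has a level $\eta>0$ and an integer modulus $N\ge2\lceil1/\sigma\rceil+2$. A player rounds $x/\sigma$ to a neighboring integer $R$, at random and without bias. With probability $\beta=(e^\eta-1)/(e^\eta-1+N)$ she reports $R\bmod N$, and otherwise she reports a uniform element of $\mathbb Z_N$. This rule has level at most $\eta$. Let $H$ be the law of $R\bmod N$ when $x\sim\D$.

\begin{lemma}\label{lem:survey}
From $m\ge0$ survey answers one can compute a vector $\hat H$ with
\[
\E\|\hat H-H\|_1^2\le\frac{2N}{\beta^2(m+1)}.
\]
From $\hat H$ and any point in the support of $\D$, one can compute an estimate $\tilde\mu$ with $|\tilde\mu-\mu|\le2\|\hat H-H\|_1$.
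\end{lemma}

The player's own data point resolves the ambiguity modulo $N$, as in~\cite{DGMAA}.

\begin{thm}\label{thm:central}
For every $\alpha\in[-1,1]$, we have $\SC^*=\Theta(n^{(1+\alpha)/2})$.
\end{thm}

The designer surveys about $n^{(1-\alpha)/2}$ players and sends the result to everyone. For $-1<\alpha<1$, this baseline is polynomially smaller than the centralized optimum of~\cite{BDSZZ}, which has order $\min\{n,n^{2(1+\alpha)/3}\}$. The reason is that we allow members who share nothing.

\section{How Well Can a Private Player Be Imitated?}\label{sec:imitate}

A mediator can reward sharing only as far as it can tell a sharing player from a blind one. The obvious way to imitate a rule is to run it on a fixed fake input. This can change the law of the transcript by $\tanh(\epsilon/2)\approx\epsilon/2$ in total variation. A better imitation always exists.

\begin{thm}[Imitation]\label{thm:imitate}
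Let $A$ be a rule of level at most $\epsilon\in(0,\infty)$ on any tree. There is a blind rule $A^0$ such that, for every $x$ and every environment, the transcripts of $A_x$ and $A^0$ are within total variation distance $\psi(\epsilon)$. If the player speaks at most once on each path, the bound improves to $\tanh(\epsilon/4)$.
\end{thm}

\begin{proofsketch}
We build $A^0$ one message at a time. We track the likelihood ratio $z=A_x(h)/A^0(h)$, together with its infimum $l$ and supremum $u$ over all inputs. Privacy says that $u\le e^\epsilon l$. We construct a function $F(z,l,u)\ge(z-1)_+$ that is affine in $z$ and has $F(1,1,1)=\psi(\epsilon)$. The imitator may not use $z$, but she knows $l$ and $u$. She chooses her probabilities so that the slope of $F$ in $z$ is the same after every possible message. This makes $F$ a supermartingale for all inputs at once. The full proof is in Appendix~\ref{app:imitate}.
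\end{proofsketch}

We state the converse in the form that our mechanism will use.

\begin{definition}[Audit]
An \emph{$(\epsilon,q_0,q_1)$-audit} consists of a tree whose leaves are marked pass or fail, an environment for each secret $J\in\{0,1\}^T$, and an \emph{honest rule} of level at most $\epsilon$ on inputs $y\in\{0,1\}^T$, such that:
\begin{itemize}
\item for every secret $J$, the honest rule with input $y=J$ passes with probability $q_1$;
\item every blind rule passes with probability $q_0$ when $J$ is uniformly random.
\end{itemize}
Its \emph{advantage} is $q_1-q_0$.
\end{definition}

The simplest audit takes $T=1$ and asks for the secret bit by randomized response. Its advantage is $\frac12\tanh(\epsilon/2)\approx\epsilon/4$. We can do better by revealing the secret gradually.

\paragraph{The range audit.} Fix a small $\delta>0$ such that $\omega=(1+\delta)/(1-\delta)<e^\epsilon$. In round $t$, the player guesses the bit $J_t$, and the environment then announces it. Let $\xi_t=1$ if the guess was right and $\xi_t=-1$ otherwise. Put
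\[
Z_t=\prod_{r=1}^t(1+\delta\xi_r),\qquad l_t=\min_{0\le r\le t}Z_r,\qquad u_t=\max_{0\le r\le t}Z_r .
\]
The audit stops as soon as $u_t/l_t>e^\epsilon/\omega$, or after $T$ rounds. The player passes if the final score $Z_t$ exceeds $1$.

The honest rule guesses $y_t$ with probability $(1+\delta)/2$, as long as all bits announced so far agree with $y$. After the first disagreement, it guesses uniformly.

\begin{thm}[Tightness]\label{thm:audit}
For every $\epsilon>0$, the range audit is an $(\epsilon,q_0,q_1)$-audit. Its advantage is arbitrarily close to $\psi(\epsilon)$ for suitable $\delta$ and $T$. Hence the bound $\psi(\epsilon)$ in Theorem~\ref{thm:imitate} cannot be lowered for any $\epsilon$.
\end{thm}

\begin{proofsketch}
Once an input is contradicted by an announcement, its likelihood freezes near the current score. The privacy loss is therefore the range of the walk $\log Z_t$, however many rounds are played. For small $\epsilon$, a walk stopped when its range reaches $\epsilon$ ends at $v\in[-\epsilon,\epsilon]$ with density about $|v|/\epsilon^2$. The mean of its positive part is about $\epsilon/3$. Appendix~\ref{app:imitate} gives the exact calculation.
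\end{proofsketch}

Note that $\psi(\epsilon)/\epsilon\to1/3$ as $\epsilon\to0$. Also,
\begin{equation}\label{eq:third}
\psi(\epsilon)<\epsilon/3\qquad\text{for all }\epsilon>0.
\end{equation}
Indeed, for $j\ge1$ the coefficients of $\epsilon^{2j+1}$ in $3(\sinh\epsilon-\epsilon)$ and $\epsilon(\cosh\epsilon-1)$ are $3/(2j+1)!$ and $1/(2j)!$. These are equal for $j=1$, and the first is smaller for $j\ge2$.

\section{What Happens above the Threshold?}\label{sec:above}

\begin{thm}\label{thm:above}
In any mechanism, if $p_i\ge\sigma^2/3$, then every strategy in which member $i$ shares is strictly dominated by a strategy with a blind rule. If she speaks at most once, the same holds for $p_i\ge\sigma^2/4$.
\end{thm}

\begin{proof}
A strategy of infinite level has infinite burden. So let $(A,\hat\mu)$ have level $\epsilon\in(0,\infty)$, and let $A^0$ be its imitation from Theorem~\ref{thm:imitate}. The player reports according to $A^0$. She still knows her data $x$, so at the transcript $h$ she can privately compute
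\[
v=\min\{1,A_x(h)/A^0(h)\},\qquad \hat\mu^0=v\,\hat\mu(x,h)+(1-v)\,x .
\]
Fix $\D$ and the other members' strategies, and let $W$ be the resulting environment. By convexity, for every $x$,
\[
\sum_hA^0(h)W(h)(\hat\mu^0-\mu)^2\le\sum_hA_x(h)W(h)(\hat\mu-\mu)^2+(x-\mu)^2\sum_h\big(A^0(h)-A_x(h)\big)_+W(h).
\]
The last sum is the total variation distance, so it is at most $\psi(\epsilon)$. Averaging over $x\sim\D$ shows that her error rises by at most $\sigma^2\psi(\epsilon)$, for every $\D$. Her privacy cost falls by $p_i\epsilon$, which is strictly larger by~\eqref{eq:third}. For the second statement, use $\tanh(\epsilon/4)<\epsilon/4$.
\end{proof}

The comparison holds for each distribution separately, so it also applies to Bayesian players with any prior. It even applies when the mediator knows $\D$. If all prices are at least $\sigma^2/3$, then Lemma~\ref{lem:floor} shows that every player has worst-case error at least $\sigma^2/44$ in every equilibrium, whatever the value of $n$.

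\begin{remark}[Other tasks, and money]
Take any task with a nonnegative loss, in which a player can guarantee expected loss at most $R_0$ from her own data alone. In the proof above, let her use her original output with probability $v$ and her stand-alone output otherwise. Her expected loss then rises by at most $R_0\psi(\epsilon)$. If the mechanism also pays her an amount in $[0,\Pi]$, her expected payment falls by at most $\Pi\psi(\epsilon)$. So no mechanism for any task makes her share at a price of $(R_0+\Pi)/3$ or more.
\end{remark}

Even at low prices, those who share must bear a burden that does not vanish as more players contribute. The following claim is an analogue of the lower bound on payments in~\cite{WYZ}.

\begin{claim}\label{clm:burden}
In any Nash equilibrium, a member who shares has burden greater than her price.
\end{claim}

\begin{proof}
Let $\epsilon\in(0,\infty)$ be her level and $\mathcal E$ her worst-case error. If she runs her rule on a fixed fake input and keeps her estimator, her error is at most $e^\epsilon\mathcal E$. Hence $\mathcal E+p_i\epsilon\le e^\epsilon\mathcal E$. This gives $\mathcal E+p_i\epsilon\ge p_i\epsilon/(1-e^{-\epsilon})>p_i$.
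\end{proof}

For $\alpha=0$, an equilibrium in which everybody shares therefore has social cost $\Omega(n)$. An efficient cooperative must rely on a small group of contributors.

\section{What Happens below the Threshold?}\label{sec:below}

An audit needs a secret that the mediator knows, that a player can read from her data, and that cannot be guessed without data. The coarse location of the data is such a secret. We cut the line into cells much wider than $\sigma$ and use the label of the cell that holds the data. Announcing this label tells the player almost nothing new. So a player who fails the audit is left with an error of nearly $\sigma^2$, and the whole value of cooperation is at stake.

\paragraph{The mechanism.} We use an audit with $T$-bit secrets, an integer cell width $w$, a tolerance $\zeta$ and an audit probability $\lambda$. The \emph{label} of an integer $r$ is $\lfloor r/w\rfloor\bmod2^T$, read as a $T$-bit string. The survey modulus $N$ is a multiple of $w2^T$, so labels are defined on $\mathbb Z_N$. The designer names $k$ members as \emph{contributors}. The other members never speak.
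\begin{enumerate}
\item Each contributor is independently selected with probability $\lambda$. Those who are not selected are asked to answer the survey.
\item For each member $i$, the mediator computes $\hat H_i$ from the survey answers of the \emph{other} members.
\item Suppose that $i$ was selected and some label has $\hat H_i$-mass at least $1-\zeta$. Then the mediator audits her, with the first such label as the secret, and sends her $\hat H_i$ only if she passes.
\item In all other cases, the mediator sends her $\hat H_i$.
\end{enumerate}
The condition in step 3 waives the audit when the data are too spread out for an honest player to know the secret.

\begin{thm}\label{thm:below}
For every $\gamma\in(0,1/3)$ there is a constant $M(\gamma)$ such that the following holds whenever $I$ has length at least $M(\gamma)\sigma$. There are constants $k_0$ and $C$, depending only on $\gamma$ and $\sigma$, such that for all $k\ge k_0$ and $\bar p\le\gamma\sigma^2$, the parameters of the mechanism can be chosen with the following property. Whenever all $k$ contributors have prices at most $\bar p$, there is a Nash equilibrium in which:
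\begin{enumerate}[label=\roman*)]
\item every contributor strictly prefers her strategy to every strategy with a blind rule;
\item every contributor has burden at most $C(\bar p+1/k)$;
\item every other member has burden at most $C/k$;
\item each member's strategy depends on no price but her own.
\end{enumerate}
If $\gamma<1/4$, the mechanism can be chosen so that each member speaks at most once.
\end{thm}

\begin{proofsketch}
Choose an audit of level $\epsilon_1$ whose advantage exceeds $\gamma\epsilon_1$. Compared with any rule of very small level, the honest rule lowers a contributor's worst-case error by about $\lambda\sigma^2(q_1-q_0)$, at a cost of at most $\bar p\epsilon_1$. We choose $\lambda$ so that the gain is larger. Every best response then has level greater than some fixed $\eta>0$. A player who has accepted that level can answer a survey of level $\eta$ at no extra cost, because she is never both surveyed and audited. Only survey answers affect the other players, so these best responses form an equilibrium. The full proof is in Appendix~\ref{app:below}.
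\end{proofsketch}

For $I=\mathbb R$, the condition on $I$ always holds. Theorems~\ref{thm:above} and~\ref{thm:below} then place the threshold at exactly $\sigma^2/3$, and at exactly $\sigma^2/4$ for one message. For $I=[0,1]$, they place the thresholds at $(1/3-o(1))\sigma^2$ and $(1/4-o(1))\sigma^2$ as $\sigma\to0$. By Claim~\ref{clm:burden}, a term of order $\bar p$ in ii) is unavoidable. By iv), players need not know each other's privacy costs.

\begin{remark}[Scope]
The incentive to share is strict, but the survey answer itself is only a weak best response. The argument uses the standard accounting, in which a player pays once for the level of her entire rule. The theorem concerns one equilibrium; no mechanism can rule out the equilibrium in which everybody is blind. Finally, the mediator sees individual randomized messages. We treat $|S|^\alpha$ only as a factor in the cost, and we do not model secure aggregation.
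\end{remark}

\section{A Comparison across Privacy Cost Regimes}\label{sec:pos}

We can now compare the best equilibrium of any mechanism with the baseline.

\begin{thm}\label{thm:pos}
For $I=\mathbb R$, the price of stability satisfies:
\begin{enumerate}[label=\roman*)]
\item $\PoS=\Theta(1)$ if $\alpha\in[-1,0)$;
\item $\PoS=\Theta(1)$ if $\alpha=0$ and $c_{\max}<\sigma^2/3$;
\item $\PoS=\Theta(\sqrt n)$ if $\alpha=0$ and $c_{\min}\ge\sigma^2/3$;
\item $\PoS=\Theta(n^{(1-\alpha)/2})$ if $\alpha\in(0,1]$.
\end{enumerate}
Parts iii) and iv) hold for every $I$. Parts i) and ii) hold whenever $I$ has length at least $M(\gamma)\sigma$, with $\gamma=1/5$ and $\gamma=c_{\max}/\sigma^2$ respectively.
\end{thm}

\begin{proof}
For i) and ii), take $S=[n]$, $\bar p=c_{\max}n^\alpha$ and $k=\lceil n^{(1-\alpha)/2}\rceil$. For large $n$, Theorem~\ref{thm:below} gives an equilibrium with social cost $O(n/k+k\bar p)=O(n^{(1+\alpha)/2})$. This matches Theorem~\ref{thm:central}.

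For iii) and iv), consider any equilibrium. If nobody shares, then $\SC\ge n\sigma^2/44$ by Lemma~\ref{lem:floor}. If somebody shares, then $c_{\min}|S|^\alpha<\sigma^2/3$ by Theorem~\ref{thm:above}. This is impossible in case iii). In case iv) it forces $|S|=O(1)$, so the outsiders alone contribute $\Omega(n)$. The empty coalition has social cost $n\sigma^2$. Hence the best equilibrium has social cost $\Theta(n)$, and we divide by $\SC^*$.
\end{proof}

In the fully decentralized mechanism of~\cite{BDSZZ}, the social cost is sublinear only for $\alpha<-1/2$, and the price of stability there is $\Theta(n^{2/3})$. Parts i) and ii) show that this loss is not inherent in letting players choose their privacy levels. Our players have more freedom and our baseline is stronger, yet the loss is a constant factor. Part iv) points the other way. With a designer-chosen level, \cite{BDSZZ} obtain sublinear social cost for all $\alpha<1/2$. For $\alpha>0$, no mechanism can do so once inputs are unverifiable.

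\section{Conclusion and Future Work}

Without money or verification, a cooperative can reward a member only as far as it can distinguish her from an imitator who uses no data. The best possible test gains one third of a unit of advantage per unit of $\epsilon$, and the most that can be at stake is her stand-alone error $\sigma^2$. Their product is the threshold price for data sharing. Below it, hidden privacy choices cost only a constant factor.

\paragraph{Future work.} Our constants are large, and they grow as prices approach the threshold. We have not tried to optimize them. We also leave open the threshold when $\sigma$ is comparable to the length of $I$, where the data offer no long secret. Two further questions concern the accounting of privacy. One is to find the analogue of $\psi$ for approximate or R\'enyi differential privacy. The other is to find the threshold when a player pays for her realized privacy loss on each transcript, so that a survey answer is no longer free.

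\appendix

\section{Proofs of Results in Section~\ref{sec:central}}\label{app:central}

\subsection{Proof of Lemma~\ref{lem:floor}}

Fix a rational $d\in(0,2\sigma]$. For $\theta\in[1/4,3/4]$, let $\D_\theta$ put mass $\theta$ on $d$ and the rest on $0$. Then $\D_\theta\in\mathcal P$, and its mean is $d\theta$. Give member $i$ the observation $Y=(x_i,\vec h)$, which includes all that she sees.

By~\eqref{eq:product}, the data points are independent given $Y$. Let
\[
X_j=\frac{\mathbf 1\{x_j=d\}-\theta}{\theta(1-\theta)},\qquad s_j=\E[X_j\mid Y].
\]
The score of $Y$ is $\sum_{j\in S}s_j$. For $j\ne j'$, conditional independence gives $\E[s_js_{j'}]=\E[X_jX_{j'}]=0$. We have $|s_i|\le4$, and for $j\ne i$,
\[
|s_j|=\frac{|A^j_d(h_j)-A^j_0(h_j)|}{\theta A^j_d(h_j)+(1-\theta)A^j_0(h_j)}\le4(1-e^{-\epsilon_j})\le4\min\{\epsilon_j,1\}.
\]
So the Fisher information of $Y$ is at most $16(1+Q)$.

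We use the van Trees inequality~\cite{GL} in the following form. Suppose that $Y$ has finitely many values, with positive probabilities that are smooth in $\theta$, and Fisher information at most $\mathcal I$. Suppose that $\theta$ has a smooth prior density on an interval, vanishing at both ends, with Fisher information $\mathcal J$. Then every estimator of $\theta$ has average squared error at least $1/(\mathcal I+\mathcal J)$.

The density $4\cos^2(2\pi(\theta-\frac12))$ on $[1/4,3/4]$ has $\mathcal J=16\pi^2$. Hence
\[
\sup_\theta\Err_i(\D_\theta)\ge\frac{d^2}{16(1+Q+\pi^2)}.
\]
Let $d\to2\sigma$ and use $1+\pi^2<11$. \qed

\subsection{Proof of Lemma~\ref{lem:survey}}

For $m=0$, take $\hat H=0$. Otherwise, subtract $(1-\beta)/N$ from each empirical frequency of the answers and divide by $\beta$. The result $\hat H$ is unbiased for $H$, and
\[
\E\|\hat H-H\|_1^2\le N\,\E\|\hat H-H\|_2^2\le\frac{N}{\beta^2m}\le\frac{2N}{\beta^2(m+1)}.
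\]

Let $x$ be in the support of $\D$, and put $r=\lfloor x/\sigma\rfloor$ and $D=\lceil1/\sigma\rceil$. Every possible rounded value $R$ lies in $\{r-D,\dots,r+D+1\}$, and these integers are distinct modulo $N$. Since rounding is unbiased,
\[
\mu=\sigma\Big(r+\sum_{j=-D}^{D+1}j\,H\big((r+j)\bmod N\big)\Big).
\]
Define $\tilde\mu$ by substituting $\hat H$ for $H$ and clipping to $[x-1,x+1]$. Then $|\tilde\mu-\mu|\le\sigma(D+1)\|\hat H-H\|_1$, and $\sigma(D+1)\le1+2\sigma\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:central}}

For the upper bound, take $S=[n]$. Have $k=\lceil n^{(1-\alpha)/2}\rceil$ members answer a survey of level $1$, and send $\hat H$ to everyone. By Lemma~\ref{lem:survey}, the social cost is $O(n/k+kn^\alpha)=O(n^{(1+\alpha)/2})$.

For the lower bound, if $|S|\le n/2$, then the outsiders contribute at least $n\sigma^2/2$. Otherwise $|S|^\alpha\ge n^\alpha/2$, and Lemma~\ref{lem:floor} gives
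\[
\SC\ge\frac{n\sigma^2}{8(Q+11)}+\frac{c_{\min}n^\alpha Q}{2}.
\]
The first term is $\Omega(n^{(1+\alpha)/2})$ if $Q\le n^{(1-\alpha)/2}$, and the second is otherwise. \qed

\section{Proofs of Results in Section~\ref{sec:imitate}}\label{app:imitate}

\subsection{The Potential Function}

Put $\Lambda=e^\epsilon$ and $\kappa=\Lambda/(\Lambda-1)^2$. Define two nonnegative weights,
\[
a(s)=\kappa\,\frac{s-1}{s^2}\ \text{ on }[1,\Lambda],\qquad b(s)=\kappa\,\frac{1-s}{s^2}\ \text{ on }[1/\Lambda,1],
\]
each equal to zero elsewhere. Let
\[
F(z,l,u)=\int_0^u(z-s)\,a(s)\,ds+\int_0^l(z-s)\,b(s)\,ds .
\]
This function is affine in $z$, with slope
\[
G(l,u)=\int_0^ua(s)\,ds+\int_0^lb(s)\,ds .
\]
Call a pair $(l,u)$ \emph{admissible} if $0<l\le u\le\Lambda l$.

\begin{lemma}\label{lem:F}
We have $F(1,1,1)=\psi(\epsilon)$. For every admissible pair $(l,u)$:
\begin{enumerate}[label=(\alph*)]
\item if $l\le1/\Lambda$, then $F(z,l,u)=0$ for all $z$;
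\item if $u\ge\Lambda$, then $F(z,l,u)=z-1$ for all $z$;
\item if $z\in[l,u]$, then $F(z,l,u)\ge(z-1)_+$, with equality when $u=\Lambda l$ and $z\in\{l,u\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $1/\kappa=2\cosh\epsilon-2$,
\[
F(1,1,1)=\kappa\int_{1/\Lambda}^1\frac{(1-s)^2}{s^2}\,ds=\kappa\big(\Lambda-\Lambda^{-1}-2\epsilon\big)=\psi(\epsilon).
\]
In case (a) we have $u\le1$, so both integrals vanish. For $v\in(1,\Lambda)$,
\[
\frac{d}{dv}F(z,v/\Lambda,v)=\frac{\kappa}{v^2}\Big[(z-v)(v-1)+\Big(z-\frac v\Lambda\Big)(\Lambda-v)\Big]=\frac1{\Lambda-1}\Big(\frac{\Lambda z}{v^2}-1\Big).
\]
Integrating from $v=1$, where $F$ vanishes, gives
\begin{equation}\label{eq:chord}
F(z,v/\Lambda,v)=(v-1)\,\frac{z-v/\Lambda}{v-v/\Lambda}\qquad\text{for }v\in[1,\Lambda].
\end{equation}
In case (b) we have $l\ge1$, so $F(z,l,u)=F(z,1,\Lambda)$. This equals $z-1$ by~\eqref{eq:chord}.

For (c), note that $F$ is nonincreasing in $u$ on $u\ge z$. So it suffices to treat $u=\Lambda l$. By (a), (b) and~\eqref{eq:chord}, the affine function $F(\cdot,l,\Lambda l)$ agrees with $(z-1)_+$ at $z=l$ and at $z=\Lambda l$. By convexity, it is at least $(z-1)_+$ in between.
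\end{proof}

The next lemma is one step of the imitator. The probabilities $\nu$ that it provides do not depend on $z$.

\begin{lemma}\label{lem:step}
Let $(l,u)$ be admissible. Let $(\bar l_m,\bar u_m)$ be finitely many admissible pairs with $\sum_m\bar l_m\le l$ and $\sum_m\bar u_m\ge u$. There is a strictly positive probability vector $\nu$ such that, for all $z\in[l,u]$ and all reals $\bar z_m$ with $\sum_m\bar z_m=z$,
\begin{equation}\label{eq:step}
\sum_m\nu_m\,F\Big(\frac{\bar z_m}{\nu_m},\frac{\bar l_m}{\nu_m},\frac{\bar u_m}{\nu_m}\Big)\le F(z,l,u).
\end{equation}
\end{lemma}

\begin{proof}
Consider the continuous function $t\mapsto G(\bar l_m/t,\bar u_m/t)$. By Lemma~\ref{lem:F}, it equals $1$ for $t\le\bar u_m/\Lambda$ and $0$ for $t\ge\Lambda\bar l_m$. Both of its integrals are nonincreasing in $t$. The first is strictly decreasing on $[\bar u_m/\Lambda,\bar u_m]$, and the second on $[\bar l_m,\Lambda\bar l_m]$. Since $\bar l_m\le\bar u_m$, the function is strictly decreasing on $[\bar u_m/\Lambda,\Lambda\bar l_m]$. Let $t_m(g)$, for $g\in[0,1]$, be its continuous inverse there.

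\emph{Case 1: $\sum_mt_m(1)\ge1$.} Take $\nu_m$ proportional to $t_m(1)$. Then $\bar u_m/\nu_m\ge\Lambda$ for all $m$. By Lemma~\ref{lem:F}(b), the left side of~\eqref{eq:step} is $z-1$. This is at most $F(z,l,u)$ by Lemma~\ref{lem:F}(c).

\emph{Case 2: $\sum_mt_m(0)\le1$.} Take $\nu_m$ proportional to $t_m(0)$. Then $\bar l_m/\nu_m\le1/\Lambda$ for all $m$. The left side of~\eqref{eq:step} is $0$, and Lemma~\ref{lem:F}(c) applies again.

\emph{Case 3: neither holds.} By continuity, some $g\in(0,1)$ has $\sum_mt_m(g)=1$. Take $\nu_m=t_m(g)$, and write $l_m=\bar l_m/\nu_m$ and $u_m=\bar u_m/\nu_m$. Then
\[
G(l_m,u_m)=g,\qquad l_m>1/\Lambda,\qquad u_m<\Lambda,\qquad\sum_m\nu_ml_m\le l,\qquad\sum_m\nu_mu_m\ge u .
\]
In particular, $l>1/\Lambda$ and $u<\Lambda$. Because the slopes are equal,
\[
F(\bar z_m/\nu_m,l_m,u_m)=F(z,l_m,u_m)+g\,(\bar z_m/\nu_m-z),
\]
and the last terms average to zero under $\nu$. Write $\phi(s)=(z-s)a(s)$ and $\chi(s)=(z-s)b(s)$. It remains to show that
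\begin{equation}\label{eq:two}
\sum_m\nu_m\int_u^{u_m}\phi(s)\,ds+\sum_m\nu_m\int_l^{l_m}\chi(s)\,ds\le0 .
\end{equation}

The function $\phi$ is nonnegative for $s\le z$. On $[z,\Lambda]$ it equals $-\kappa(1-z/s)(1-1/s)_+$, which is nonpositive and nonincreasing. Since $z\le u<\Lambda$, we get $\phi(s)\ge\phi(u)$ for $s\le u$, and $\phi(s)\le\phi(u)$ for $s\in[u,\Lambda]$. Therefore $\int_u^{u_m}\phi\le\phi(u)(u_m-u)$, whichever of $u$ and $u_m$ is larger. As $\phi(u)\le0$ and $\sum_m\nu_mu_m\ge u$, the first sum in~\eqref{eq:two} is nonpositive.

The function $\chi$ is nonpositive for $s\ge z$. On $[1/\Lambda,z]$ it equals $\kappa(z/s-1)(1/s-1)_+$, which is nonnegative and nonincreasing. Since $1/\Lambda<l\le z$, we get $\chi(s)\ge\chi(l)$ for $s\in[1/\Lambda,l]$, and $\chi(s)\le\chi(l)$ for $s\ge l$. Therefore $\int_l^{l_m}\chi\le\chi(l)(l_m-l)$. As $\chi(l)\ge0$ and $\sum_m\nu_ml_m\le l$, the second sum is nonpositive too.
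\end{proof}

\subsection{Proof of Theorem~\ref{thm:imitate}}

Call a history $h$ \emph{live} if $A_x(h)>0$ for some $x$. Since $\epsilon<\infty$, this then holds for all $x$. We define $A^0$ from the root down, so that it is positive exactly on live histories. At a live history, put
\[
z_x(h)=\frac{A_x(h)}{A^0(h)},\qquad l(h)=\inf_xz_x(h),\qquad u(h)=\sup_xz_x(h).
\]
By privacy, $(l(h),u(h))$ is admissible. All three quantities equal $1$ at the root, and they do not change when the environment speaks.

Suppose that the player speaks at $h$. For each live child $hm$, put
\[
\bar l_m=\inf_x\frac{A_x(hm)}{A^0(h)},\qquad\bar u_m=\sup_x\frac{A_x(hm)}{A^0(h)}.
\]
These pairs are admissible. By~\eqref{eq:flow}, we have $\sum_m\bar l_m\le l(h)$ and $\sum_m\bar u_m\ge u(h)$. Take $\nu$ from Lemma~\ref{lem:step} and set $A^0(hm)=\nu_mA^0(h)$. This choice does not involve the player's input, so $A^0$ is blind.

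Now fix $x$ and an environment, and generate the transcript with $A^0$. Apply~\eqref{eq:step} with $\bar z_m=A_x(hm)/A^0(h)$. It says that $F(z_x(h),l(h),u(h))$ is a supermartingale along the conversation. At the final transcript, $z_x$ is the likelihood ratio of the two laws that we compare. By Lemma~\ref{lem:F}, their total variation distance is
\[
\E(z_x-1)_+\le\E F(z_x,l,u)\le F(1,1,1)=\psi(\epsilon).
\]

Finally, suppose that the player speaks at most once. At each of her nodes $h$ we have $A_x(h)=1$. Put $t=\sum_m\inf_xA_x(hm)\in[1/\Lambda,1]$, and take $A^0(hm)=\inf_xA_x(hm)/t$ instead. Given $h$, the likelihood ratio has mean $1$ and lies in $[t,\Lambda t]$. By convexity,
\[
\E\big[(z_x-1)_+\mid h\big]\le\frac{(\Lambda t-1)(1-t)}{(\Lambda-1)t}=\frac{\Lambda+1-\Lambda t-1/t}{\Lambda-1}\le\frac{(\sqrt\Lambda-1)^2}{\Lambda-1}=\tanh\frac\epsilon4 .
\]
Averaging over $h$ completes the proof. \qed

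\subsection{Proof of Theorem~\ref{thm:audit}}

\paragraph{Privacy.} Consider a history $h$ in which the player has made $t\ge1$ guesses, and any input $y$. Let $r\in\{1,\dots,t\}$ be the last round in which the honest rule used $y$. In every round before $r$, the bit of $y$ equals the announced bit. In every round after $r$, the guess is uniform. Hence
\[
2^tA_y(h)=Z_{r-1}(1\pm\delta)\in\big[(1-\delta)\,l_{t-1},\ (1+\delta)\,u_{t-1}\big].
\]
The audit had not stopped after round $t-1$, so $u_{t-1}/l_{t-1}\le\Lambda/\omega$. The endpoints of this interval therefore have ratio at most $\Lambda$, and the level is at most $\epsilon$.

\paragraph{Passing probabilities.} From now on, let $\Pr$ and $\E$ refer to an infinite sequence of independent uniform signs $\xi_t$. Let $\tau$ be the first $t$ with $u_t/l_t>\Lambda/\omega$, and put $\tau'=\min\{\tau,T\}$.

If the rule is blind and $J$ is uniform, then $J_t$ is independent of the past and of the $t$-th guess. The signs are then uniform, so $q_0=\Pr[Z_{\tau'}>1]$ for every blind rule. If the rule is honest and $y=J$, then a stopped sequence of signs has probability $2^{-\tau'}Z_{\tau'}$. So $q_1=\E[Z_{\tau'}\mathbf 1\{Z_{\tau'}>1\}]$ for every $J$. The advantage is
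\[
q_1-q_0=\E(Z_{\tau'}-1)_+ .
\]

\paragraph{The advantage.} A long enough run of equal signs triggers the stopping rule, so $\tau<\infty$ almost surely. One round multiplies $u_t/l_t$ by at most $\omega$. Thus $(l_t,u_t)$ is admissible for all $t\le\tau$. Since $l_t\le1\le u_t$, all of $Z_t,l_t,u_t$ lie in $[1/\Lambda,\Lambda]$ up to time $\tau$.

Put $F_t=F(Z_t,l_t,u_t)$. Then
\[
F_t-F_{t-1}=G(l_{t-1},u_{t-1})(Z_t-Z_{t-1})+\int_{u_{t-1}}^{u_t}(Z_t-s)\,a(s)\,ds+\int_{l_t}^{l_{t-1}}(s-Z_t)\,b(s)\,ds .
\]
The first term has conditional mean zero. If $u_t>u_{t-1}$ then $Z_t=u_t$, and if $l_t<l_{t-1}$ then $Z_t=l_t$. So both integrals are nonnegative. The process $F_t$ stopped at $\tau$ is therefore a bounded submartingale, and $\E F_\tau\ge F_0=\psi(\epsilon)$.

At time $\tau$ we have $Z_\tau\in\{l_\tau,u_\tau\}$ and $\Lambda/\omega<u_\tau/l_\tau\le\Lambda$. Moving the other endpoint by $O(\delta)$ makes the ratio exactly $\Lambda$. By Lemma~\ref{lem:F}(c), the value of $F$ is then $(Z_\tau-1)_+$. The weights $a$ and $b$ are bounded, so this move changes $F$ by $O(\delta)$, with a constant that depends only on $\epsilon$. Hence
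\[
\E(Z_\tau-1)_+\ge\psi(\epsilon)-O(\delta).
\]
By bounded convergence, the advantage tends to $\E(Z_\tau-1)_+$ as $T\to\infty$.

\paragraph{Tightness.} Any blind rule passes with probability at most $q_0$ for some secret $J$. In the environment of that secret, it is at distance at least $q_1-q_0$ from the honest rule with input $J$. So no bound below $\psi(\epsilon)$ can hold in Theorem~\ref{thm:imitate}. By that theorem, the same comparison shows that the advantage is at most $\psi(\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:below}}\label{app:below}

\paragraph{Parameters.} Since $\psi(\epsilon)/\epsilon\to1/3$, Theorem~\ref{thm:audit} gives an $(\epsilon_1,q_0,q_1)$-audit with $q_1-q_0>\gamma\epsilon_1$. If $\gamma<1/4$, we use the one-bit audit with a small $\epsilon_1$ instead, so that each member speaks at most once. Let $T$ be the length of the secret. Choose an integer $L\ge2$ such that $\eta=1/L$ satisfies
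\begin{equation}\label{eq:eta}
(1-\eta)(q_1-q_0-4\eta)>\gamma\epsilon_1 .
\end{equation}
Set $w=2L+2$ and $M(\gamma)=w(2^T+1)$. All these choices depend only on $\gamma$.

The survey has level $\eta$. Its modulus $N$ is the least multiple of $w2^T$ that is at least $2\lceil1/\sigma\rceil+2$. Set
\[
\zeta=\eta\sigma^2,\qquad K=\frac{2N}{\beta^2\eta\zeta^2},\qquad\lambda=\frac{\bar p\,\epsilon_1+4K/k}{\sigma^2(q_1-q_0-4\eta)} .
\]
By~\eqref{eq:eta} and $\bar p\le\gamma\sigma^2$, there is $k_0\ge K$, depending only on $\gamma$ and $\sigma$, such that $\lambda\le1-\eta$ for all $k\ge k_0$.

\paragraph{The problem faced by one member.} Fix a member $i$, and suppose that every other contributor answers the survey as prescribed. What the others do in their audits has no effect on $i$. So her environment is determined by $\D$ alone. Steps 1 to 4 concern this single-player problem.

The number $m$ of answers behind $\hat H_i$ is binomial, with at least $k-1$ trials and success probability $1-\lambda\ge\eta$. Thus $\E[1/(m+1)]\le1/(\eta k)$. Put $\Delta=\|\hat H_i-H\|_1$. Lemma~\ref{lem:survey} gives $\E\Delta^2\le\zeta^2K/k$. Since $\zeta\le1/8$, for every $\D\in\mathcal P$ we have
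\begin{equation}\label{eq:K}
\E(\tilde\mu-\mu)^2\le K/k\qquad\text{and}\qquad\Pr[\Delta>\zeta]\le K/k .
\end{equation}
The vector $\hat H_i$, the data point $x_i$, and the event that $i$ is selected are independent.

\paragraph{Step 1: a good strategy that shares.} Let $i$ be a contributor, and consider the following strategy. If surveyed, she sends a fixed message. If audited, she rounds $x_i/\sigma$ to $R$ as in the survey, and runs the honest rule on the label of $R$. She estimates $\tilde\mu$ if she receives $\hat H_i$, and $x_i$ otherwise. For each $x_i$, her audit behavior is a mixture of honest behaviors, so her level is at most $\epsilon_1$.

The outcomes in which she receives $\hat H_i$ contribute at most $K/k$ to her error. To bound the other outcomes, condition on her being selected.

If an audit is run and her label equals the secret, she fails with probability $1-q_1$, whatever $x_i$ is. These failures contribute at most $\sigma^2(1-q_1)$.

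If an audit is run and $\Delta\le\zeta$, then the secret label has $H$-mass at least $1-2\zeta$. So the probability that an audit is run and her label differs from the secret is at most $2\zeta+K/k$. On this event we use $(x_i-\mu)^2\le1$.

Adding these contributions, her burden is at most
\begin{equation}\label{eq:upper}
B^+=\lambda\sigma^2(1-q_1+2\eta)+2K/k+\bar p\,\epsilon_1 .
\end{equation}

\paragraph{Step 2: every strategy of level at most $\eta$ is worse.} Let $(A,\hat\mu)$ have level at most $\eta$. Fix any $x^*\in\mathcal X$, and let $A^0=A_{x^*}$. This rule is blind, and $A_x\ge e^{-\eta}A^0$ for all $x$. For a failing transcript $h$ of the audit, let $P_J(h)$ be its probability under $A^0$, given that an audit is run with secret $J$. By the definition of an audit,
\begin{equation}\label{eq:fail}
2^{-T}\sum_J\ \sum_{h\text{ failing}}P_J(h)=1-q_0 .
\end{equation}

We now choose hard distributions. For an integer $v$, every point of the cell $[\sigma vw,\ \sigma(vw+w-1)]$ rounds to an integer with label $v\bmod2^T$. Since $I$ has length at least $\sigma w(2^T+1)$, it contains a cell of each label $J$. Fix a rational $\rho\in(0,\sigma]$. A cell has length $(2L+1)\sigma$, so the cell of label $J$ contains rationals $x_{J,0}<\dots<x_{J,L}$ with spacing $2\rho$. For $1\le j\le L$, let $\D_{J,j}\in\mathcal P$ be uniform on $\{x_{J,j-1},x_{J,j}\}$, and let $\mu_{J,j}$ be its mean.

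Under $\D_{J,j}$, the label $J$ has $H$-mass $1$. If $\Delta\le\zeta$, it is the only label with $\hat H_i$-mass at least $1-\zeta$. So, independently of $x_i$, she is audited with secret $J$ with probability at least $\lambda(1-K/k)$. If she fails, she sees nothing but the audit transcript. Therefore
\[
\Err_i(\D_{J,j})\ge e^{-\eta}\lambda\Big(1-\frac Kk\Big)\sum_{h\text{ failing}}P_J(h)\cdot\frac12\sum_{x\in\{x_{J,j-1},\,x_{J,j}\}}\big(\hat\mu(x,h)-\mu_{J,j}\big)^2 .
\]
Sum this over $j$. Each of the $L-1$ interior points $x=x_{J,j}$ appears twice, with the means $x-\rho$ and $x+\rho$. Whatever the estimate is,
\[
\tfrac12\big(\hat\mu(x,h)-x+\rho\big)^2+\tfrac12\big(\hat\mu(x,h)-x-\rho\big)^2\ge\rho^2 .
\]
Divide by $L$, average over $J$ using~\eqref{eq:fail}, and let $\rho\to\sigma$. Her burden is at least
\[
e^{-\eta}(1-\eta)\Big(1-\frac Kk\Big)\lambda\sigma^2(1-q_0)\ \ge\ \lambda\sigma^2(1-q_0-2\eta)-\frac Kk\ =:\ B^- .
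\]
By the choice of $\lambda$,
\[
B^--B^+=\lambda\sigma^2(q_1-q_0-4\eta)-3K/k-\bar p\,\epsilon_1=K/k>0 .
\]

\paragraph{Step 3: a best response exists.} A strategy is a countable list of numbers $A_x(h)\in[0,1]$ and $\hat\mu(x,h)\in[x-1,x+1]$, subject to the closed conditions $A_x(\emptyset)=1$ and~\eqref{eq:flow}. The set of strategies is therefore compact and metrizable in the product topology.

For each $\D$, the error $\Err_i(\D)$ is continuous by dominated convergence, because squared errors are at most $4$. Its supremum over $\D$ is thus lower semicontinuous. The level is also lower semicontinuous, because each set $\{A:\epsilon(A)\le\epsilon\}$ is closed. So the burden attains its minimum. This holds for contributors and for the other members alike.

\paragraph{Step 4: some best response answers the survey as prescribed.} Let $(A,\hat\mu)$ be a best response of contributor $i$. By Steps 1 and 2, its level is greater than $\eta$.

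Change it on the survey branch only. There she now gives the prescribed answer. She also replaces her estimate by the average of her old estimate over her old survey answer, with $x_i$ and $\hat H_i$ held fixed. The reply $\hat H_i$ does not depend on her answer. So by Jensen's inequality, her error does not increase for any $\D$.

The survey and the audit are disjoint branches of her tree, and she does not speak before they split. The level of a rule is thus the larger of its levels on the two branches. The new level is at most $\max\{\eta,\epsilon(A)\}=\epsilon(A)$. Hence the new strategy is also a best response.

\paragraph{Step 5: the equilibrium.} Give each contributor the strategy from Step 4, and give each other member a best response from Step 3. All survey answers are then as prescribed. So every member faces exactly the problem analyzed above, and the profile is a Nash equilibrium.

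Property i) follows from $B^+<B^-$. Property ii) follows from~\eqref{eq:upper}, since $\lambda=O(\bar p+1/k)$. Property iii) follows from~\eqref{eq:K}, since the other members always receive $\hat H_i$ and have level $0$. Property iv) holds because, once the mechanism is fixed, the problem faced by member $i$ involves no price other than $p_i$. \qed

\end{document}
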